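\documentclass{article}

\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\newcommand{\ide}{\mathrm{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{statement}[theorem]{Statement}
\newtheorem{lemma}[theorem]{Lemma}

\title{Near-Optimality of FSQ among All Codebooks with Equally Smooth Denoisers\\ in Continuous Diffusion for Categorical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
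Continuous diffusion for categorical data adds Gaussian noise to token embeddings. Popov et al.\ (2026) conjectured that the grid of Finite Scalar Quantization (FSQ) is the most accurate codebook inside a cube. Error-correcting codes rule this out in high dimension. We prove that FSQ is close to optimal, in every dimension and at every noise level, once the cube is replaced by a bound on the Lipschitz constant of the exact denoiser. Take base2 or base3 FSQ with equiprobable tokens, and any competing codebook and prior whose denoiser is at least as smooth at all noise levels. If the competitor has at least as much entropy, the optimal cross-entropy loss of FSQ is at most $2.27$ (base2) or $11.5$ (base3) times that of the competitor. If none of its tokens is more probable than an FSQ token, its top-1 accuracy at signal-to-noise amplitude $s$ is at most that of FSQ at $s+O(\log^2(2+s)/(1+s))$. Among competitors with at least as much variance, base2 FSQ exactly minimizes the expected gap between the top logit and the correct one, and it is the only minimizer up to isometry. The main tool is a covariance identity along the probability flow. It shows that a finitely supported law whose Gaussian posteriors all have covariance at most $\ide$ retains at least a fraction of order $e^{-s^2/2}/(1+s)$ of its Shannon entropy. This is sharp up to a constant factor and halves the exponent given by the entropy conservation bound of Chen and Eldan.
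\end{abstract}

\section{Introduction}
\label{sec:intro}

In Continuous Diffusion for Categorical Data \citep{cdcd}, or CDCD, every token is represented by a vector, the vector is corrupted by Gaussian noise, and a network learns to recover the token. The designer is free to choose the vectors, so one would like to know which choice is best. \citet{popov} proposed the grid used by Finite Scalar Quantization \citep{fsq} and built a strong text-to-speech model on it. They showed that the grid is a local maximum of the average nearest neighbour distance. They also stated the \emph{Best Accuracy Hypothesis}: for equiprobable tokens, the grid maximizes prediction accuracy at every noise level among codebooks of the same size in $[-1,1]^n$. They proved it for $n=1$ and left unequal priors open.

Any such claim needs a normalization, because spreading the embeddings apart makes every codebook easy to decode. With the cube as the normalization, the coding theorem of \citet{shannon} gives codebooks that are far better than the grid when $n$ is large (Section~\ref{sec:examples}). The cube, however, does not limit how abruptly the function to be learned can vary. A standard measure of this is the Lipschitz constant of the denoiser, which also enters discretization bounds for diffusion samplers \citep{sampling}. We therefore ask how much better than FSQ a codebook can be if its exact denoiser has to be as smooth as that of FSQ.

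We show that the possible gain is small and does not grow with the dimension or the vocabulary. The benchmark is base2 or base3 FSQ with equiprobable tokens. A competitor may have any number of tokens, any prior and any embedding dimension, but at each noise level the Lipschitz constant of its denoiser must not exceed that of the benchmark. We prove three results.
\begin{enumerate}
\item[(i)] Among competitors with at least the same total variance, base2 FSQ has the smallest expected logit gap at every noise level. It is the unique minimizer up to isometry (Theorem~\ref{thm:gap}).
\item[(ii)] Among competitors with at least the same entropy, FSQ minimizes the optimal CDCD training loss up to a factor of $2.27$ for base2 and $11.5$ for base3, whatever the noise schedule (Theorem~\ref{thm:loss}).
\item[(iii)] Among competitors with at least the same min-entropy, FSQ has the best accuracy up to a shift in signal-to-noise amplitude. The shift is bounded, does not depend on the dimension, and tends to zero as the noise decreases (Theorem~\ref{thm:acc}).
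\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} fixes notation. The results are stated in Section~\ref{sec:theory} and applied to two other families of codebooks in Section~\ref{sec:examples}. Section~\ref{sec:outro} lists what remains open. Full proofs are in the appendices.

\section{Related Work}
\label{sec:related}

\subsection{Codebooks for Diffusion Models}
Besides FSQ, binary embeddings are used in Analog Bits \citep{analog} and CoBit \citep{cobit}. \citet{davis} show that for normalized embeddings the optimal denoising error depends on the codebook only through its Gram matrix. In communication theory, codebooks are usually compared at equal energy. For that normalization and unrestricted dimension, a recent preprint of \citet{mulgund} proves that the regular simplex has the best accuracy. At equal denoiser smoothness, the simplex is far behind FSQ (Section~\ref{sec:examples}).

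\subsection{Stochastic Localization}
The posterior of a signal observed in decreasing Gaussian noise is the stochastic localization process of \citet{eldan}; see \citet{elalaoui}. Our smoothness condition bounds the covariance of all these posteriors. Conditions of this type were studied as semi-log-concavity by \citet{eldan-shamir} and as strong tilt-stability by \citet{bizeul}.

The closest earlier result is due to \citet[Proposition 39 and Lemma 40]{chen-eldan}. If all posterior covariances are at most $\ide$, then on average the entropy functional of any nonnegative function retains at least a fraction $e^{-s^2}$ of its value at signal-to-noise ratio $s^2$. Summing over the indicators of tokens gives the same bound for Shannon entropy. Base2 FSQ retains a fraction of order $e^{-s^2/2}/(1+s)$, so this bound leaves room for a codebook that beats FSQ by an exponentially large factor. We close the gap for Shannon entropy. We make no claim about general functions.

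\subsection{Transport along the Probability Flow}
The probability flow ODE \citep{song} is, up to a change of variables, the heat flow construction of \citet{kim-milman}. \citet{ms} bound its Lipschitz constant through posterior covariances and note that their bound for Gaussian mixtures is attained by two points. Our estimate~\eqref{eq:lip} is their argument. \citet{salmona} use isoperimetry to show that a Lipschitz generator must leave mass between separated modes.

Our new step is Lemma~\ref{lem:flow}, an identity in the spirit of Stein kernels \citep{chatterjee} that contains the Jacobian of the flow only once. Tested on convex functions, it gives bounds that have the right exponent and grow linearly with the entropy. One consequence is a Gaussian comparison in convex order with the best constant. Such a comparison with an unspecified constant holds for all subgaussian vectors \citep{vanhandel}. In the accuracy theorem, we condition on correct decoding and apply a transport inequality, an idea that goes back to \citet{marton}.

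\section{Background}
\label{sec:background}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\varphi,\Phi$ for the standard normal density and distribution function. Logarithms are natural.

\subsection{Continuous Diffusion for Categorical Data}
A \emph{source} consists of distinct embeddings $e_1,\dots,e_V\in\RR^d$ and prior probabilities $p_1,\dots,p_V>0$. Let $K$ be a token drawn from $p$ and let $X=e_K$. At time $t$ the forward diffusion has the law of $\alpha_tX+\sigma_tN$, where $N\sim\mathcal N(0,\ide)$ is independent of $K$. We divide by $\sigma_t$ and use the amplitude $s=\alpha_t/\sigma_t$ in place of time, so the noisy latent is
\[
Z_s=sX+N .
\]
An optimally trained network outputs the posterior
\begin{equation}
\label{eq:post}
P_s(k|z)\propto e^{\lambda_k(z)},\qquad \lambda_k(z)=\log p_k+s\ip{z}{e_k}-\tfrac12s^2|e_k|^2 .
\end{equation}
Let $m_s(z)$ and $\Sigma_s(z)$ be the mean and covariance of $X$ under this posterior. The function $m_s$ is the exact \emph{denoiser}. We study four quantities:
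\begin{align*}
H(s)&=\EE[-\log P_s(K|Z_s)] &&\text{(cross-entropy)},\\
M(s)&=\EE|X-m_s(Z_s)|^2=\EE\tr\Sigma_s(Z_s) &&\text{(denoising error)},\\
A(s)&=\EE\max_kP_s(k|Z_s) &&\text{(top-1 accuracy)},\\
G(s)&=\EE\big[\max_k\lambda_k(Z_s)-\lambda_K(Z_s)\big] &&\text{(logit gap)}.
\end{align*}
The smallest possible CDCD training loss is the average of $H(\alpha_t/\sigma_t)$ over $t$. The value $H(0)$ is the entropy of the prior, and $M(0)$ is the total variance of $X$. All four quantities are unchanged by isometries of the codebook.

\subsection{Smoothness of the Denoiser}
Differentiating~\eqref{eq:post} gives $Dm_s=s\Sigma_s$. Hence $m_s$ has Lipschitz constant $s\,\ell(s)$, where
\[
\ell(s)=\sup_{z}\|\Sigma_s(z)\|,\qquad s>0 .
\]
We call $\ell$ the \emph{profile} of the source. It also controls the score $s\,m_s(z)-z$ of $Z_s$. The number $L=\sup_s\ell(s)$ is at most a quarter of the squared diameter of the codebook. Multiplying the embeddings by $c>0$ multiplies $L$ by $c^2$ and replaces $H(s)$ and $A(s)$ by $H(cs)$ and $A(cs)$.

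All noise levels can be coupled through $\Theta_\gamma=\gamma X+B_\gamma$, where $B$ is a Brownian motion independent of $K$. The pair $(K,\Theta_{s^2}/s)$ has the law of $(K,Z_s)$. Given $\Theta_{r^2}$, the later increments of $\Theta$ form a process of the same kind for the \emph{posterior source}, which has the same embeddings and the posterior as its prior. By~\eqref{eq:post}, the profile of the posterior source is $s\mapsto\ell(\sqrt{r^2+s^2})$.

\subsection{Finite Scalar Quantization}
The base2 and base3 FSQ sources are the uniform distributions on $\{-1,1\}^n$ and $\{-2,0,2\}^n$. We have doubled the usual base3 grid so that both grids have spacing $2$; this only rescales $s$. For base $b$ we denote their metrics by $H_{b,n}$, $M_{b,n}$, $A_{b,n}$ and $G_{b,n}$. Their posteriors are products, so their profiles $\ell_b$ do not depend on $n$.

Clearly $\ell_2\equiv1$. For base3 put $\rho=e^{-2s^2}$. One coordinate has posterior variance $4(y+4\rho^2)/(1+y)^2$, where $y=2\rho\cosh(2sz)\ge2\rho$. The maximum is at $y=\max(2\rho,1-8\rho^2)$, which gives
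\begin{equation}
\label{eq:l3}
\ell_3(s)=
\begin{cases}
8\rho/(1+2\rho), & \rho\ge1/4,\\
1/(1-4\rho^2), & \rho\le1/4.
\end{cases}
\end{equation}
This function decreases from $8/3$ to $1$. The competitors of base $b$ FSQ form the class
\[
\cS_b=\{\text{sources with }\ell(s)\le\ell_b(s)\text{ for all }s>0\},
\]
with no restriction on $V$, $d$ or $p$. We have $\cS_2\subset\cS_3$. Both classes are closed under passing to posterior sources, because $\ell_b$ is nonincreasing. \emph{Every} source with $V\ge2$ belongs to $\cS_2$ after its embeddings are divided by $\sqrt L$. The condition therefore limits the scale of a codebook and excludes no shape.

\section{Optimality Properties of FSQ at Equal Smoothness}
\label{sec:theory}

Let $\xi$ be a scalar standard normal variable. The bounds involve three functions:
\begin{gather*}
a(s)=\EE|s+\xi|=2\varphi(s)+s(2\Phi(s)-1),\\
\kappa(s)=\int_0^se^{(s^2-r^2)/2}\,dr,\qquad g(s)=\frac{2\varphi(s)}{a(s)} .
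\end{gather*}
Since $a'=2\Phi-1$ and $a-sa'=2\varphi$, they satisfy
\begin{equation}
\label{eq:ids}
\kappa(s)=\frac{a'(s)}{a(s)-sa'(s)},\qquad 1+s\kappa(s)=\frac1{g(s)} .
\end{equation}
The function $g$ is of order $e^{-s^2/2}/(1+s)$, with $g(0)=1$. We also put $c_2=1$ and $c_3=4$.

\subsection{Probability Flow}
In the variable $z$, the probability flow ODE is $dz/dr=m_r(z)$. Let $T_{r,s}$ be the map that carries its state at amplitude $r$ to its state at amplitude $s\ge r$.

\begin{lemma}
\label{lem:flow}
For every source, $T_{r,s}$ is a diffeomorphism, $T_{r,s}(Z_r)$ has the law of $Z_s$, and
\begin{equation}
\label{eq:lip}
\|DT_{r,s}\|\le\exp\int_r^sv\,\ell(v)\,dv .
\end{equation}
Define the matrix field
\begin{equation}
\label{eq:tau}
\tau_s(z)=\int_0^s\big(DT_{r,s}\,\Sigma_r\big)\big(T_{r,s}^{-1}(z)\big)\,dr .
\end{equation}
Then every bounded $C^1$ map $F:\RR^d\to\RR^d$ with bounded derivative satisfies
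\begin{equation}
\label{eq:identity}
\EE\ip{X-\EE X}{F(Z_s)}=\EE\tr\big(DF(Z_s)\,\tau_s(Z_s)\big).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:flow}. Think of $F$ as a decoder. The left side of~\eqref{eq:identity} measures how much of the signal it recovers, and the right side is controlled by how much it reacts to noise. The posterior mean and the most probable embedding are both gradients of convex functions. For such maps the identity takes a simple form, proved in Appendix~\ref{app:convex}.

\begin{statement}
\label{st:convex}
For a source in $\cS_b$ with $b\in\{2,3\}$, a convex Lipschitz function $\psi$, and $s>0$,
\begin{equation}
\label{eq:convex}
\EE\ip{X-\EE X}{\nabla\psi(Z_s)}\le c_b\,\kappa(s)\,\EE\ip{N}{\nabla\psi(Z_s)} .
\end{equation}
If $b=2$ and $\EE X=0$, then $s\mapsto\EE\psi(Z_s/a(s))$ is nonincreasing on $[0,\infty)$ and tends to $\EE\psi(X)$.
\end{statement}

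Comparing $s=0$ with $s=\infty$ gives $\EE\psi(X-\EE X)\le\EE\psi(\sqrt{\pi/2}\,N)$ on $\cS_2$. The constant is attained by base2 FSQ with $\psi(z)=\sum_i|z_i|$.

\subsection{Logit Gap}
\citet[Statement 4.2]{popov} showed that the KL divergence between the reverse path measures leading to two embeddings is proportional to their squared distance. Hence $M(0)$ is proportional to the average divergence between the paths of two independent tokens. For a given value of this average, base2 FSQ is exactly optimal in $\cS_2$.

\begin{theorem}
\label{thm:gap}
For every source in $\cS_2$ and every $s>0$,
\begin{equation}
\label{eq:gap}
G(s)\ge s\,(a(s)-s)\,M(0).
\end{equation}
If $V\ge2$, equality holds at a given $s>0$ if and only if the prior is uniform and the codebook is isometric to $\{-1,1\}^n$ for some $n$. In particular, among sources in $\cS_2$ with $M(0)\ge n$, the $n$-dimensional base2 FSQ source is the unique minimizer of $G(s)$ up to isometry.
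\end{theorem}

The class $\cS_2$ has no preferred coordinates and no product structure. Both are forced by equality in~\eqref{eq:gap}, as we show in Appendix~\ref{app:gap}.

\subsection{Training Loss}
Next we consider the objective that CDCD models are trained on.

\begin{theorem}
\label{thm:loss}
For every source in $\cS_b$ with $b\in\{2,3\}$ and every $s\ge0$,
\begin{equation}
\label{eq:loss}
M(s)\ge\frac{g(s)}{c_b}\,M(0),\qquad H(s)\ge\frac{g(s)}{c_b}\,H(0).
\end{equation}
If moreover $H(0)\ge n\log b$, then for all $s\ge0$
\begin{equation}
\label{eq:ratio}
H_{b,n}(s)\le C_b\,H(s),\qquad C_2=\frac{\pi}{2\log2}<2.27,\quad C_3=\frac{4\pi}{\log3}<11.5 .
\end{equation}
Likewise, $M_{2,n}(s)\le\frac\pi2M(s)$ for every source in $\cS_2$ with $M(0)\ge n$.
\end{theorem}

The proof is in Appendix~\ref{app:loss}. Since~\eqref{eq:ratio} holds at each noise level, it can be averaged over any common noise schedule with any nonnegative weights. The proof also shows that for $b=2$ the two bounds in~\eqref{eq:loss} are sharp up to the factors $\pi/2$ and $C_2$, respectively.

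The bounds extend to sequences. Regard a sequence as one token with the concatenated embedding, and impose the smoothness condition on the joint denoiser. The sum of the per-position losses is then at least $H(s)$, by subadditivity of entropy. With a conditioning input, \eqref{eq:loss} can be averaged over that input, provided each conditional source lies in $\cS_b$.

\subsection{Prediction Accuracy}
A large cross-entropy does not by itself force low accuracy, because the loss could come from a small fraction of the tokens. A further argument, given in Appendix~\ref{app:acc}, deals with this possibility. Let $H_\infty=-\log\max_kp_k$ be the min-entropy of the prior.

\begin{theorem}
\label{thm:acc}
There is an absolute constant $C$ such that every source in $\cS_b$ with $b\in\{2,3\}$ satisfies, for all $s\ge0$,
\begin{equation}
\label{eq:acc}
-\log A(s)\ge H_\infty\exp\Big(-\frac{s^2}2-C\log^2(2+s)\Big).
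\end{equation}
If moreover $H_\infty\ge n\log b$, for example if the source has $b^n$ equiprobable tokens, then
\begin{equation}
\label{eq:shift}
A(s)\le A_{b,n}\Big(s+C\,\frac{\log^2(2+s)}{1+s}\Big).
\end{equation}
\end{theorem}

Up to the shift, \eqref{eq:shift} is the Best Accuracy Hypothesis with $\cS_b$ in place of the cube. It determines when tokens can first become predictable. By~\eqref{eq:acc}, a source in $\cS_b$ with $b^n$ equiprobable tokens can reach accuracy $1/2$ only when
\begin{equation}
\label{eq:threshold}
s^2\ge2\log n-O\big((\log\log n)^2\big),\qquad n\to\infty .
\end{equation}
FSQ has reached it by $s^2=2\log n+O(1)$; see~\eqref{eq:fsqacc}.

\section{Comparison with Other Codebooks}
\label{sec:examples}

\subsection{Error-Correcting Codes}
Fix $s$ so large that a uniform input on $\{-1,0,1\}$ carries more than $\log2$ nats through the scalar Gaussian channel with amplitude $s$. The coding theorem \citep{shannon} gives codebooks of $2^n$ equiprobable words in $[-1,1]^n$ with $A(s)\to1$. Meanwhile $A_{2,n}(s)=\Phi(s)^n\to0$. Four input levels do the same for base3. So the cube constraint alone does not make FSQ even approximately optimal in high dimension.

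Theorem~\ref{thm:acc} shows what such codes cost. Dividing the embeddings by $\sqrt L$ gives a source in $\cS_2$ that has accuracy $A(s)$ at amplitude $s\sqrt L$. By~\eqref{eq:threshold}, every codebook of $2^n$ equiprobable tokens with $A(s)\ge1/2$ satisfies
\[
s^2L\ge(2-o(1))\log n .
\]
A suitably scaled base2 grid attains the constant $2$.

\subsection{One-Hot Embeddings}
The standard basis of $\RR^V$, multiplied by $\sqrt2$, has diameter $2$. Tilting towards a pair of tokens shows that $L=1$. With equal priors, the prediction is correct when $\sqrt2\,s$ plus a standard normal variable exceeds the maximum of $V-1$ independent standard normal variables. Accuracy $1/2$ is therefore reached at $s^2=(1+o(1))\log V$. Base2 FSQ has the same $L$ and needs only $s^2=(2+o(1))\log\log V$.

\section{Conclusion}
\label{sec:outro}
Among sources whose exact denoisers are as smooth as its own, FSQ with equiprobable tokens is optimal up to a constant factor in training loss at given entropy, and up to a small shift of the noise level in accuracy at given min-entropy. For the logit gap at given variance, base2 FSQ is the unique optimum.

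We do not know whether $C_2$ can be replaced by $1$, or whether the shift in~\eqref{eq:shift} can be removed for base2. Our bounds hold for all priors, but the benchmark that nearly attains them has equal priors. They do not identify the best codebook for a prescribed unequal or correlated prior. Finally, the smoothness condition concerns the exact denoiser, and we do not analyze networks that only approximate it.

\section*{Impact Statement}
This work is theoretical. It releases no models or data, and we foresee no specific societal consequences.

\newpage
\appendix

\section{Proof of Lemma \ref{lem:flow}}
\label{app:flow}

\begin{proof}
The field $m_r(z)$ is smooth in $(r,z)$, bounded, and Lipschitz in $z$ uniformly over $r\in[0,s]$. Hence the maps $T_{r,s}$ form a smooth family of diffeomorphisms. Their Jacobians solve
\[
\partial_vDT_{r,v}=v\,\Sigma_v(T_{r,v})\,DT_{r,v},\qquad DT_{r,r}=\ide,
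\]
and Gr\"onwall's inequality gives~\eqref{eq:lip}.

Put $F_r=F\circ T_{r,s}$. This function is constant along trajectories of the flow, so $\partial_rF_r+DF_r\,m_r=0$. Realize all the variables $Z_r=rX+N$ with the same $X$ and $N$. Then
\begin{equation}
\label{eq:deriv}
\frac{d}{dr}F_r(Z_r)=DF_r(Z_r)\,\big(X-m_r(Z_r)\big).
\end{equation}
The right side is bounded and has conditional mean zero given $Z_r$. Thus $\EE F_r(Z_r)=\EE F(Z_s)$ for every $F$ as in the lemma, and so $T_{r,s}(Z_r)$ has the law of $Z_s$.

Now take the inner product of~\eqref{eq:deriv} with $X-\EE X$. Since
\[
\EE\big[(X-m_r(Z_r))(X-\EE X)^{\top}\,\big|\,Z_r\big]=\Sigma_r(Z_r),
\]
we obtain
\begin{align*}
\frac{d}{dr}\EE\ip{X-\EE X}{F_r(Z_r)}
&=\EE\tr\Big(DF\big(T_{r,s}(Z_r)\big)\,DT_{r,s}(Z_r)\,\Sigma_r(Z_r)\Big)\\
&=\EE\tr\Big(DF(Z_s)\,\big(DT_{r,s}\,\Sigma_r\big)\big(T_{r,s}^{-1}(Z_s)\big)\Big).
\end{align*}
We have $\EE\ip{X-\EE X}{F_0(Z_0)}=0$, because $Z_0=N$ is independent of $X$. Integrating over $r\in[0,s]$ proves~\eqref{eq:identity}.
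\end{proof}

\section{Proof of Statement \ref{st:convex}}
\label{app:convex}

\begin{proof}
On $\cS_2$, formulas~\eqref{eq:lip} and~\eqref{eq:tau} give $\|\tau_s\|\le\kappa(s)$. For $\cS_3$, substitute $\rho=e^{-2v^2}$ and use~\eqref{eq:l3}:
\[
\int_0^\infty v(\ell_3(v)-1)\,dv=\int_{1/4}^1\Big(\frac2{1+2\rho}-\frac1{4\rho}\Big)d\rho+\int_0^{1/4}\frac{\rho\,d\rho}{1-4\rho^2}
=\frac{\log2}2+\frac18\log\frac43<\log\frac32 .
\]
Therefore
\begin{equation}
\label{eq:lip3}
\|DT_{r,s}\|\le\tfrac32\,e^{(s^2-r^2)/2}\qquad\text{on }\cS_3 .
\end{equation}
Together with $\ell_3\le8/3$, this gives $\|\tau_s\|\le4\kappa(s)$. In both cases $\|\tau_s\|\le c_b\kappa(s)$.

Suppose first that $\psi$ is smooth with bounded Hessian, and apply~\eqref{eq:identity} to $F=\nabla\psi$. The Hessian is positive semidefinite, so
\[
\tr(\nabla^2\psi\,\tau_s)\le\|\tau_s\|\,\Delta\psi\le c_b\kappa(s)\,\Delta\psi .
\]
Gaussian integration by parts gives $\EE\Delta\psi(Z_s)=\EE\ip{N}{\nabla\psi(Z_s)}$, and~\eqref{eq:convex} follows. For a general convex Lipschitz $\psi$, convolve with a smooth compactly supported approximate identity. The gradients converge boundedly and almost everywhere, and $Z_s$ has a density. Both sides of~\eqref{eq:convex} thus pass to the limit.

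Now let $b=2$ and $\EE X=0$. Write $a=a(s)$ and $U=\nabla\psi(Z_s/a)$. Dominated convergence and~\eqref{eq:ids} give
\begin{equation}
\label{eq:mono}
\frac{d}{ds}\EE\psi\Big(\frac{Z_s}{a(s)}\Big)
=\frac{(a-sa')\,\EE\ip XU-a'\,\EE\ip NU}{a^2}
=\frac{2\varphi(s)}{a^2}\Big(\EE\ip XU-\kappa(s)\,\EE\ip NU\Big).
\end{equation}
This is nonpositive by~\eqref{eq:convex}, applied to $z\mapsto\psi(z/a)$. Finally, $Z_s/a(s)\to X$ in $L^1$ as $s\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:gap}}
\label{app:gap}

\begin{proof}
Translate the codebook so that $\EE X=0$. Fix $s>0$ and let $\psi=\max_k\lambda_k$. Statement~\ref{st:convex}, applied to $\psi(a(s)\,\cdot)$, gives
\begin{equation}
\label{eq:chain}
\EE\psi(Z_s)\ge\EE\psi(a(s)X)\ge\EE\lambda_K(a(s)X).
\end{equation}
Each $\lambda_k$ is affine, so $\EE\lambda_K(Z_s)=\EE\lambda_K(sX)$. Hence
\[
G(s)\ge\EE\big[\lambda_K(a(s)X)-\lambda_K(sX)\big]=s(a(s)-s)\,\EE|X|^2 .
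\]
For base2 FSQ, each coordinate contributes $s\,\EE|s+\xi|-s^2$ to $G$ and $1$ to $M(0)$, so equality holds.

Conversely, suppose that $V\ge2$ and that equality holds at $s$. We will split off one independent uniform sign from $X$.

\emph{Step 1: the posterior variance is maximal on a hyperplane.}
The first inequality in~\eqref{eq:chain} is an equality. The nonincreasing function $r\mapsto\EE\psi(a(s)Z_r/a(r))$ is therefore constant on $[s,\infty)$. By~\eqref{eq:mono}, for each $r>s$ the function $\psi_r(z)=\psi(a(s)z/a(r))$ gives equality in~\eqref{eq:convex} at amplitude $r$.

The function $\psi_r$ is convex and piecewise affine. It is not affine, since the $\lambda_k$ have different slopes. Its distributional Hessian is thus a nonempty finite sum $\sum_\Gamma w_\Gamma\,\nu_\Gamma\nu_\Gamma^\top\,\mathcal H^{d-1}|_\Gamma$. Here $\Gamma$ runs over the facets between its affine pieces, $\nu_\Gamma$ is a unit normal, and $w_\Gamma>0$. Let $q_r$ be the density of $Z_r$. Both $q_r$ and $q_r\tau_r$ are continuous with Gaussian decay. Mollifying $\psi_r$ in~\eqref{eq:identity} and in the integration by parts formula, we can rewrite the equality as
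\[
\sum_\Gamma w_\Gamma\int_\Gamma\big(\kappa(r)-\ip{\nu_\Gamma}{\tau_r\nu_\Gamma}\big)\,q_r\,d\mathcal H^{d-1}=0 .
\]
The integrands are continuous and nonnegative, so $\ip{\nu_\Gamma}{\tau_r(z)\nu_\Gamma}=\kappa(r)$ for $z\in\Gamma$. By~\eqref{eq:tau}, the left side is the integral over $v\in[0,r]$ of a continuous function bounded by $e^{(r^2-v^2)/2}$. This bound must then be attained for every $v$. At $v=r$ it says that $\ip{\nu_\Gamma}{\Sigma_r(z)\nu_\Gamma}=1$.

Fix one facet of $\psi$, and write its hyperplane as $\ip\nu z=c\,a(s)$ with $|\nu|=1$. The corresponding facet of $\psi_r$ lies in $\ip\nu z=c\,a(r)$. Since $\Sigma_r$ is analytic,
\begin{equation}
\label{eq:plane}
\ip{\nu}{\Sigma_r(z)\nu}=1\qquad\text{whenever } r>s \text{ and } \ip\nu z=c\,a(r).
\end{equation}

\emph{Step 2: the same holds on each line parallel to $\nu$.}
Write $X=(c+Y)\nu+X'$ with $X'\perp\nu$. At $z=(rc+\eta/r)\nu+z'$ with $z'\perp\nu$, the posterior at amplitude $r$ reweights the prior by a factor proportional to
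\begin{equation}
\label{eq:weights}
\exp\big(\eta Y-\tfrac12r^2Y^2\big)\,\exp\big(r\ip{z'}{X'}-\tfrac12r^2|X'|^2\big).
\end{equation}
The hyperplane in~\eqref{eq:plane} corresponds to $\eta=\eta_r:=cr(a(r)-r)$. Since $0\le a(r)-r\le2\varphi(r)$, we have $\eta_r\to0$ as $r\to\infty$.

On this hyperplane, \eqref{eq:plane} and $\Sigma_r\preceq\ide$ imply $\Sigma_r\nu=\nu$. So the posterior has $\Var Y=1$ and $\Cov(Y,X')=0$. The gradient in $z'$ of the posterior mean of $Y$ is $r\Cov(Y,X')$. Hence this mean is a number $\mu_r$ independent of $z'$, and the second moment is $1+\mu_r^2$. The functions $z'\mapsto e^{r\ip{z'}{x'}}$, for the distinct values $x'$ of $X'$, are linearly independent. It follows that for each $x'$ the law proportional to
\[
\PP(Y=y\,|\,X'=x')\exp\big(\eta_ry-\tfrac12r^2y^2\big)
\]
has mean $\mu_r$ and variance $1$.

\emph{Step 3: $Y$ is an independent sign.}
Let $\delta(x')$ be the smallest value of $|Y|$ given $X'=x'$. As $r\to\infty$, the law above converges to the prior law of $Y$ given $X'=x'$ and $|Y|=\delta(x')$. The support is finite, so the moments converge too. Thus $\mu_r$ has a limit $\mu$, and $\delta(x')=\delta:=\sqrt{1+\mu^2}$ for all $x'$. The limit law is the law on $\{-\delta,\delta\}$ with mean $\mu$. It is the same for all $x'$ and charges both points.

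We can therefore choose a single $\eta$ for which the reweighting~\eqref{eq:weights} makes $Y=\delta$ and $Y=-\delta$ equally likely, for every $r$. Take this $\eta$ and $z'=0$, and let $\varepsilon_r$ be the posterior probability of $|Y|>\delta$. It tends to zero as $r\to\infty$, because it does so conditionally on each value of $X'$. The posterior mean of $Y$ is $O(\varepsilon_r)$, so for some $c'>0$
\[
1\ge\Var Y\ge\delta^2+c'\varepsilon_r-O(\varepsilon_r^2).
\]
Since $\delta\ge1$, this forces $\delta=1$, hence $\mu=0$, and $\varepsilon_r=0$ for large $r$. The posterior charges every token, so $|Y|=1$ almost surely. Consequently $Y$ is a uniform sign independent of $X'$.

The posterior now factorizes. Hence $X'$ defines a source in $\cS_2$ with $V/2$ tokens, and both $G(s)$ and $M(0)$ are sums over the two factors. The sign gives equality in~\eqref{eq:gap}, so $X'$ does too. Induction on $V$ shows that $X$ is uniform on an isometric copy of $\{-1,1\}^n$.
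\end{proof}

\section{Proof of Theorem \ref{thm:loss}}
\label{app:loss}

\begin{proof}
All the claims are clear for $s=0$, so let $s>0$.

\emph{Lower bounds.}
The function $\psi=s^{-1}\log\sum_ke^{\lambda_k}$ is convex and Lipschitz, and $\nabla\psi=m_s$. The law of total variance and Gaussian integration by parts give
\[
\EE\ip{X-\EE X}{m_s(Z_s)}=M(0)-M(s),\qquad \EE\ip{N}{m_s(Z_s)}=sM(s).
\]
By~\eqref{eq:convex} and~\eqref{eq:ids},
\[
M(0)\le\big(1+c_b\,s\kappa(s)\big)M(s)\le\frac{c_b}{g(s)}M(s).
\]
This is the first bound in~\eqref{eq:loss}. Apply it to the posterior source given $\Theta_{r^2}$, which lies in $\cS_b$, and take expectations:
\[
M\big(\sqrt{r^2+s^2}\big)\ge\frac{g(s)}{c_b}M(r)\qquad\text{for all }r\ge0 .
\]
The identity of \citet{gsv} states that $H'(s)=-sM(s)$. Also $H(s)\to0$ as $s\to\infty$, because the embeddings are distinct. Therefore
\[
H(s)=\int_s^\infty vM(v)\,dv=\int_0^\infty rM\big(\sqrt{r^2+s^2}\big)\,dr\ge\frac{g(s)}{c_b}\int_0^\infty rM(r)\,dr=\frac{g(s)}{c_b}H(0).
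\]

\emph{Upper bounds for FSQ.}
The quantities $H_{b,n}$ and $M_{b,n}$ are linear in $n$, so take $n=1$. For base2, $Z_s$ has density $\varphi(z)e^{-s^2/2}\cosh(sz)$ and $\Sigma_s(z)=\sech^2(sz)$. Let $U$ have density $\pi^{-1}\sech u$. Then
\[
M_{2,1}(s)=e^{-s^2/2}\int\varphi(z)\sech(sz)\,dz=\frac{\pi\varphi(s)}{s}\,\EE e^{-U^2/(2s^2)} .
\]
The ratio $\sech u/\varphi(u)$ increases for $u>0$, since its logarithmic derivative is $u-\tanh u$. So $|U|$ stochastically dominates $|\xi|$, and the last expectation is at most $\EE e^{-\xi^2/(2s^2)}=s/\sqrt{1+s^2}$. Using $a(s)\le\sqrt{1+s^2}$, we get
\[
M_{2,1}(s)\le\frac{\pi\varphi(s)}{\sqrt{1+s^2}}\le\frac\pi2g(s),\qquad
H_{2,1}(s)\le\frac{\pi}{\sqrt{1+s^2}}\int_s^\infty v\varphi(v)\,dv\le\frac\pi2g(s).
\]

For base3, use
\[
-\log P_s(k|z)=\log\Big(1+\sum_{j\ne k}e^{\lambda_j(z)-\lambda_k(z)}\Big)\le\sum_{j\ne k}\log\big(1+e^{\lambda_j(z)-\lambda_k(z)}\big).
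\]
Given $K=k$, the term with index $j$ has mean $H_{2,1}(s|e_j-e_k|/2)\le H_{2,1}(s)$. There are two terms, so $H_{3,1}(s)\le\pi g(s)$. Combining these upper bounds with~\eqref{eq:loss} proves the remaining claims.
\end{proof}

\section{Proof of Theorem \ref{thm:acc}}
\label{app:acc}

It suffices to prove~\eqref{eq:acc} on the larger class $\cS_3$. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. Let $\PP$ be the joint law of $K$ and the process $\Theta_\gamma=\gamma X+B_\gamma$. Define the surprisal
\[
S_\gamma=-\log\PP(K=k\,|\,\Theta_\gamma)\big|_{k=K},\qquad\text{so that } S_0=-\log p_K .
\]
We will use two standard facts.
\begin{enumerate}
\item[(a)] If $f\ge0$ is smooth and $\nabla^2f\preceq3\ide$, then $|\nabla f|^2\le6f$. Indeed, $0\le f(y-\nabla f(y)/3)\le f(y)-|\nabla f(y)|^2/6$. In particular, $\sqrt f$ is $3$-Lipschitz.
\item[(b)] Let $P$ be the image of a standard Gaussian law under a $\beta$-Lipschitz map, and let $\sqrt f$ be $3$-Lipschitz. Then for every law $Q$,
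\[
\EE_Qf\lesssim\EE_Pf+\beta^2KL(Q\|P),\qquad \EE_Pf\lesssim\EE_Qf+\beta^2KL(Q\|P).
\]
To see this, pull the density $dQ/dP$ back to the Gaussian space, which preserves the divergence. There the inequality of \citet{talagrand} states that $W_2^2\le2KL$, where $W_2$ is the Wasserstein distance. Hence $W_2^2(Q,P)\le2\beta^2KL(Q\|P)$. By the triangle inequality in $L^2$, the numbers $\sqrt{\EE_Qf}$ and $\sqrt{\EE_Pf}$ differ by at most $3W_2(Q,P)$.
\end{enumerate}

The main step is a version of the entropy bound~\eqref{eq:loss} that survives a change of measure.

\begin{lemma}
\label{lem:step}
Consider a source in $\cS_3$ and a number $u\ge2$. Let $\QQ$ be a law for $(K,\Theta_u)$ with finite KL divergence $\delta$ from the law of this pair under $\PP$. Then
\[
\EE_\QQ S_0\lesssim u^{5/2}e^{u/2}\big(\EE_\QQ S_u+ue^u\delta\big).
\]
\end{lemma}

\begin{proof}
Extend $\QQ$ to the whole probability space by keeping the same density with respect to $\PP$. This preserves $\delta$. Put
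\[
h=\EE_\QQ S_u,\qquad\beta=\sqrt u\,e^{u/2},\qquad\bar h=h+\beta^2\delta .
\]
Define
\[
\psi(y)=\log\sum_jp_j\,e^{\ip y{e_j}-u|e_j|^2/2},\qquad
\Lambda_k(y)=\psi(y)-\log p_k-\ip y{e_k}+\tfrac12u|e_k|^2\ge0 .
\]
The Hessian of $\psi$ is a posterior covariance at amplitude $\sqrt u$, so $0\preceq\nabla^2\psi\preceq3\ide$. The same holds for each $\Lambda_k$.

For $w\in[u-1,u]$ let $Y_w=uX+B_w$. Then $Y_u=\Theta_u$ and $S_u=\Lambda_K(Y_u)$. Under $\PP$, the pair $(K,Y_w)$ has the law of $(K,\sqrt w\,Z_{s_w})$, where $s_w=u/\sqrt w$ and $s_w^2\le u+2$. By Lemma~\ref{lem:flow} and~\eqref{eq:lip3}, the law of $Y_w$ is the image of a standard Gaussian under a map with Lipschitz constant $\lesssim\beta$. Also $\sqrt w\,\kappa(s_w)\lesssim\beta$.

\emph{Step 1: under $\QQ$, the vector $\nabla\psi(Y_w)$ is close to $X$.}
Let $R_w=\EE_\PP[S_u\,|\,K,Y_w]$. Under $\PP$, the conditional law of $Y_u$ given $(K,Y_w)$ is Gaussian with covariance $(u-w)\ide\preceq\ide$. Apply (a) and (b) to $\Lambda_K$ and to the conditional laws of $Y_u$ under $\PP$ and $\QQ$, and then average under $\QQ$. By the chain rule, the average conditional divergence is at most $\delta$. Thus
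\begin{equation}
\label{eq:R}
\EE_\QQ R_w\lesssim h+\delta .
\end{equation}
Convexity gives $\Lambda_K(Y_w)\le R_w$. Since $\nabla\Lambda_K=\nabla\psi-X$, fact (a) yields
\begin{equation}
\label{eq:close}
\EE_\QQ|X-\nabla\psi(Y_w)|^2\lesssim h+\delta\qquad\text{for every }w\in[u-1,u].
\end{equation}

\emph{Step 2: under $\PP$, the Laplacian of $\psi$ is small for some $w$.}
Let $J(y)=\EE\psi(y+N)-\psi(y)$, where $N$ is a standard Gaussian vector. This function is nonnegative and $\nabla^2J\preceq3\ide$. Since $\psi-\Lambda_k$ is affine,
\[
J(Y_{u-1})=R_{u-1}-\Lambda_K(Y_{u-1})\le R_{u-1}.
\]
So $\EE_\QQ J(Y_{u-1})\lesssim h+\delta$ by~\eqref{eq:R}. The function $J$ does not involve $K$, so we may apply (a) and (b) to the laws of $Y_{u-1}$ alone. This gives $\EE_\PP J(Y_{u-1})\lesssim\bar h$. By the heat equation,
\[
\EE_\PP J(Y_{u-1})=\EE_\PP\psi(Y_u)-\EE_\PP\psi(Y_{u-1})=\frac12\int_{u-1}^u\EE_\PP\Delta\psi(Y_w)\,dw .
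\]
We can therefore fix $w\in[u-1,u]$ with $\EE_\PP\Delta\psi(Y_w)\lesssim\bar h$.

\emph{Step 3: under $\QQ$, the vector $X$ is close to a constant.}
Statement~\ref{st:convex} for the function $z\mapsto\psi(\sqrt w\,z)$, together with Gaussian integration by parts, gives
\begin{align*}
\EE_\PP\ip{X-\EE_\PP X}{\nabla\psi(Y_w)}&\le4\sqrt w\,\kappa(s_w)\,\EE_\PP\Delta\psi(Y_w)\lesssim\beta\bar h,\\
\EE_\PP\ip{B_w}{\nabla\psi(Y_w)}&=w\,\EE_\PP\Delta\psi(Y_w)\lesssim u\bar h .
\end{align*}
Hence $\EE_\PP\ip{Y_w-\EE_\PP Y_w}{\nabla\psi(Y_w)}\lesssim u\beta\bar h$. The bounds on the Hessian imply
\[
|\nabla\psi(y)-\nabla\psi(y')|^2\le3\ip{y-y'}{\nabla\psi(y)-\nabla\psi(y')} .
\]
Apply this to two independent copies of $Y_w$, and put $x_0=\EE_\PP\nabla\psi(Y_w)$. We find
\[
\EE_\PP|\nabla\psi(Y_w)-x_0|^2\lesssim u\beta\bar h .
\]
The function $|\nabla\psi-x_0|$ is $3$-Lipschitz and $\beta^2\delta\le\bar h$, so by (b) the same bound holds under $\QQ$. With~\eqref{eq:close}, this gives
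\begin{equation}
\label{eq:var}
\EE_\QQ|X-x_0|^2\lesssim u\beta\bar h .
\end{equation}

\emph{Step 4: the surprisal cannot have dropped much.}
Let $q$ be the density of $\Theta_u$ under $\PP$, and let $\varphi_u$ be the density of $\mathcal N(0,u\ide)$. By Bayes' formula,
\[
S_0-S_u=\log\frac{\varphi_u(\Theta_u-uX)}{q(\Theta_u)}=U_1+U_2+u|X-x_0|^2,
\]
where
\[
U_1=\log\frac{\varphi_u(\Theta_u-ux_0)}{q(\Theta_u)},\qquad U_2=\ip{B_u}{X-x_0}-\tfrac12u|X-x_0|^2 .
\]
Both variables satisfy $\EE_\PP e^{U_i}=1$. The variational inequality $\EE_\QQ U_i\le KL(\QQ\|\PP)+\log\EE_\PP e^{U_i}$ then gives $\EE_\QQ U_i\le\delta$. By~\eqref{eq:var},
\[
\EE_\QQ S_0\le h+2\delta+u\,\EE_\QQ|X-x_0|^2\lesssim u^2\beta\bar h ,
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
First let $\gamma=s^2\ge4$. Let $\hat k$ be a most probable token given $\Theta_\gamma$, and let $\QQ$ be $\PP$ conditioned on the event $K=\hat k$. Then
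\[
\delta:=KL(\QQ\|\PP)=-\log A(s).
\]
Jensen's inequality gives
\begin{equation}
\label{eq:start}
\EE_\QQ S_\gamma\le\log\EE_\QQ e^{S_\gamma}
=\log\bigg(\frac1{A(s)}\,\EE_\PP\frac{\mathbf 1\{K=\hat k\}}{\PP(K=\hat k\,|\,\Theta_\gamma)}\bigg)=\delta .
\end{equation}

Suppose that $u\ge2$ and $0\le t\le\gamma-u$. Given $\Theta_t$, the posterior source lies in $\cS_3$, and its surprisals at times $0$ and $u$ are $S_t$ and $S_{t+u}$. Apply Lemma~\ref{lem:step} to this source and to the conditional law of $(K,\Theta_{t+u}-\Theta_t)$ under $\QQ$. Averaging under $\QQ$ and using the chain rule, we get
\begin{equation}
\label{eq:rec}
\EE_\QQ S_t\le C_0\,u^{5/2}e^{u/2}\big(\EE_\QQ S_{t+u}+ue^u\delta\big)
\end{equation}
with an absolute constant $C_0$.

We iterate~\eqref{eq:rec} backwards from $\gamma$ with geometrically growing steps. Choose $0=t_0<t_1<\dots<t_m=\gamma$ such that $t_1\in[4,6)$ and $t_{j+1}=\frac32t_j$ for $j\ge1$. Then $m\lesssim\log\gamma$. Put $h_j=\EE_\QQ S_{\gamma-t_j}$. We claim that, for a large absolute constant $C_1$,
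\begin{equation}
\label{eq:ind}
h_j\le(C_1\gamma^3)^j\,e^{t_j/2}\,\delta,\qquad 1\le j\le m .
\end{equation}
For $j=1$ this follows from~\eqref{eq:start} and~\eqref{eq:rec}, since $t_1<6$. To pass from $j$ to $j+1$, take $u=t_{j+1}-t_j=t_j/2\ge2$. Then $ue^u\le\gamma e^{t_j/2}$, so
\[
h_{j+1}\le C_0\gamma^{5/2}e^{u/2}\big((C_1\gamma^3)^j+\gamma\big)e^{t_j/2}\delta\le(C_1\gamma^3)^{j+1}e^{t_{j+1}/2}\delta
\]
when $C_1\ge\max(1,2C_0)$. This proves~\eqref{eq:ind}. Since $S_0\ge H_\infty$ for every token,
\[
H_\infty\le h_m\le\exp\big(\gamma/2+O(\log^2\gamma)\big)\,\delta .
\]
This is~\eqref{eq:acc} for $s\ge2$. Adding noise cannot increase the accuracy, so $A(s)\le A(2)$ for $s<2$. Enlarging $C$ covers this range too.

It remains to compare with FSQ. Put $x=2\Phi(-s)$, so that $0\le x\le e^{-s^2/2}$. Each FSQ coordinate is predicted incorrectly with probability $(1-1/b)x$, independently of the others. By convexity, $b^{-x}\le1-(1-1/b)x$ on $[0,1]$. Hence
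\begin{equation}
\label{eq:fsqacc}
A_{b,n}(s)=\big(1-(1-1/b)x\big)^n\ge\exp\big(-e^{-s^2/2}\,n\log b\big).
\end{equation}
Let $C$ be the constant obtained for~\eqref{eq:acc}, and put $\varepsilon=C'\log^2(2+s)/(1+s)$. If the absolute constant $C'\ge C$ is large enough, then for all $s\ge0$
\[
s\varepsilon+\tfrac12\varepsilon^2\ge C\log^2(2+s).
\]
Indeed, the first term suffices for $s\ge1$ and the second for $s\le1$. When $H_\infty\ge n\log b$, formulas~\eqref{eq:acc} and~\eqref{eq:fsqacc} now give
\[
A(s)\le\exp\big(-e^{-(s+\varepsilon)^2/2}\,n\log b\big)\le A_{b,n}(s+\varepsilon).
\]
Both assertions of the theorem therefore hold with the constant $C'$.
\end{proof}

\end{document}
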